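\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{obs}{Observation}

\newcommand{\E}{\mathbf{E}}
\newcommand{\CVaR}{\mathbf{CVaR}_{\alpha}}
\newcommand{\Y}{\mathrm{Y}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\CRS}{\textsc{TSt-CVaR}$_{\alpha}$~\textsc{RS}}
\newcommand{\RRS}{\textsc{TSt-R~RS}}

\begin{document}

\title{Approximability of Two-stage Representatives Selection\\
under Mild and Strong Risk Aversion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper examines the two-stage representatives selection problem under risk. Each tool is bought either now, at a known price, or later, at a price given by one of $K$ listed scenarios. The first-stage cost plus the Conditional Value at Risk (CVaR) at level $\alpha$ of the second-stage cost is minimized. Goerigk, Kasperski and Zieli\'nski obtained the approximation ratio $\min\{2,1/(1-\alpha)\}$ and left the complexity open for $0<\alpha<1/2$. Let $\tau(\alpha)$ be the infimum of the ratios achievable in polynomial time for fixed rational $\alpha$ and unbounded $K$. Assuming $\mathrm{P}\neq\mathrm{NP}$, it is shown that
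\[
\tau(\alpha)=1+\alpha-(1+o(1))\frac{\alpha}{\ln(1/\alpha)}\ \text{ as }\alpha\to0,
\qquad
\tau(\alpha)\to\frac{\ee}{\ee-1}\ \text{ as }\alpha\to1,
\]
and that no $\alpha\in(0,1)$ admits a polynomial time approximation scheme. Thus, for small $\alpha$, ignoring the risk gives the best possible guarantee to first order, and the achievable second-order gain is determined with its constant. The ratio $1/(1-\alpha^{1/(1-\alpha)})$ is also attained for every $\alpha\in(0,1)$.
\end{abstract}

\textbf{Keywords:} two-stage problems; Conditional Value at Risk; representatives selection; hardness of approximation; approximation algorithms

\section{Introduction}

A decision maker who must acquire some resources can often choose when to do so. Today's prices are known, whereas tomorrow's prices are described only by a list of scenarios and their probabilities. The future cost can be evaluated by its expectation, by its maximum, or by the \emph{Conditional Value at Risk} (CVaR)~\cite{RU00}, which averages the worst $1-\alpha$ fraction of the outcomes. As $\alpha$ grows from 0 to 1, this criterion moves from the stochastic to the robust point of view.

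Goerigk, Kasperski and Zieli\'nski~\cite{GKZ} studied two-stage combinatorial problems with this criterion. Their general tool~\cite[Theorem~1]{GKZ} says that a solution computed for the expectation loses at most a factor $1/(1-\alpha)$ under CVaR. Their simplest problem is \textsc{Representatives Selection} (RS), in which one only has to decide which tools to postpone. It is polynomially solvable for the expectation, so all of its difficulty comes from risk aversion. It is also a special case of the two-stage selection, shortest path, spanning tree and assignment problems. In~\cite{GKZ} it was shown to be NP-hard for $\alpha\geq1/2$ and approximable within $\min\{2,1/(1-\alpha)\}$. Its complexity for $0<\alpha<1/2$ was posed as an open question.

The robust version was later examined for convex~\cite{GKZ19} and budgeted~\cite{GHW26} uncertainty. With listed scenarios it coincides with vector scheduling with rejection on one machine~\cite{LC18}. In that case the ratio $\ee/(\ee-1)$ follows from rounding with a random threshold, a standard method for rejection and prize-collecting problems~\cite{HSW03,WS11}, and we claim no novelty for it. A maximization model with matroid constraints was recently analyzed in~\cite{ZGDS}. There the worst distribution has ordered scenarios, so that CVaR becomes an expectation. We know of no earlier result which excludes a polynomial time approximation scheme (PTAS) for RS at any fixed $\alpha$.

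In this paper we ask how far the ratio $\min\{2,1/(1-\alpha)\}$ can be lowered. Fix a rational $\alpha\in(0,1)$, and let $\tau(\alpha)$ be the infimum of the approximation ratios of polynomial time algorithms when the number of scenarios is a part of the input. Assume that $\mathrm{P}\neq\mathrm{NP}$. Our main result is
\begin{equation}\label{main}
\tau(\alpha)=1+\alpha-\frac{\alpha}{\ln(1/\alpha)}
+O\left(\frac{\alpha\ln\ln(1/\alpha)}{\ln^2(1/\alpha)}\right)
\qquad\text{as }\alpha\to0.
\end{equation}
The term $1+\alpha$ shows that the general factor $1/(1-\alpha)$ is optimal to first order, already for a problem with one feasible solution. The next term comes from set covering. For small $\alpha$, the objective is a linear function minus a reward for making the second-stage cost large in the \emph{best} $\alpha$ fraction of the outcomes. To collect this reward, one must cover almost all scenarios by postponed tools. We exploit this with a construction of Feige~\cite{F98} for the lower bound and with a greedy algorithm for the upper bound.

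At the other end of the range, we prove that $\tau(\alpha)\to\ee/(\ee-1)$ as $\alpha\to1$. For all $\alpha\in(0,1)$ we obtain
\[
1+\delta\alpha\leq\tau(\alpha)\leq\frac{1}{1-\alpha^{1/(1-\alpha)}}
<\min\left\{\frac{\ee}{\ee-1},\frac1{1-\alpha}\right\},
\]
where $\delta>0$ is an absolute constant. This answers the open question and improves the ratio of~\cite{GKZ} at every level. We do not determine $\tau(\alpha)$ exactly for any particular $\alpha\in(0,1)$.

The rest of the paper proceeds as follows. Section~\ref{secform} defines the problem and Section~\ref{secgen} collects the facts used throughout. Sections~\ref{secsmall} and~\ref{seclarge} treat small and large $\alpha$, each giving first the negative and then the positive results. Section~\ref{secother} carries the lower bounds over to other problems, and Section~\ref{secconc} summarizes the results in a table.

\section{Problem formulation}\label{secform}

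In RS a set of tools is partitioned into groups and one tool must be chosen from each group. In the two-stage version, each group can be replaced by a single tool whose cost, in the first stage and under each scenario, is the minimum over the group~\cite[Section~4]{GKZ}. We therefore use the following equivalent form.

There are $n$ tools, indexed by $[n]=\{1,\dots,n\}$, with first-stage costs $C_i\geq0$. The vector $\pmb c\geq\pmb 0$ of second-stage costs is random. It takes $K$ explicitly listed values, called \emph{scenarios}, with given positive probabilities. All the data are rational. For a vector $\pmb a$ and a set $S$ we write $a(S)=\sum_{i\in S}a_i$. A solution is a set $S\subseteq[n]$ of \emph{postponed} tools, and $\Y^S=c(S)$ is its random second-stage cost. Throughout the paper $\alpha\in(0,1)$ is rational, and
\[
\beta=\frac1{1-\alpha},\qquad L=\ln\frac1\alpha .
\]
Recall that $\CVaR[\Y]=\min_\gamma(\gamma+\beta\E[\Y-\gamma]^+)$. The function minimized is convex and piecewise linear, and its minimum is attained at one of the values of $\Y$. Define
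\[
F_\gamma(S)=C([n]\setminus S)+\gamma+\beta\E[\Y^S-\gamma]^+ .
\]
The problem \CRS\ consists in minimizing
\[
\cost(S)=C([n]\setminus S)+\CVaR[\Y^S]=\min_{\gamma\geq0}F_\gamma(S).
\]
In the robust problem \RRS, the term $\CVaR[\Y^S]$ is replaced by the largest value of $\Y^S$. Unless stated otherwise, $K$ is unbounded.

\section{Some general properties}\label{secgen}

We begin by separating the linear part of the objective. Put
\[
w_i=\beta\E[c_i]-C_i,\qquad G(S)=C([n])+w(S),\qquad
D_\gamma(S)=\beta\E[\gamma-\Y^S]^+ .
\]
Since $[\Y-\gamma]^+=\Y-\gamma+[\gamma-\Y]^+$ and $\beta-1=\alpha\beta$, we have
\begin{equation}\label{ident}
F_\gamma(S)=G(S)-\alpha\beta\gamma+D_\gamma(S).
\end{equation}
In particular $F_0=G$. For $\gamma\geq0$, the function $D_\gamma$ is nonincreasing in $S$ and takes values in $[0,\beta\gamma]$.

The padding argument of~\cite[Theorem~2]{GKZ} shows that the problem does not become easier as $\alpha$ grows.

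\begin{lem}\label{lemmono}
If $\alpha<\alpha'<1$, then there is a cost preserving reduction from the problem at level $\alpha$ to the problem at level $\alpha'$.
\end{lem}
\begin{proof}
Multiply all probabilities by $(1-\alpha')/(1-\alpha)$ and give the remaining probability to the scenario $\pmb 0$. For every $S$ and $\gamma\geq0$, the new value of $F_\gamma(S)$ at level $\alpha'$ equals the old one at level $\alpha$.
\end{proof}

\begin{obs}\label{obstwo}
\CRS\ is NP-hard for every fixed $\alpha\in(0,1)$, already for $K=2$.
\end{obs}
\begin{proof}
For two equally likely values $Y_1,Y_2$, the CVaR equals $(Y_1+Y_2)/2+\lambda|Y_1-Y_2|/2$, where $\lambda=\min\{1,\alpha\beta\}>0$. Take an instance $a_1,\dots,a_n$ of \textsc{Partition} with sum $2A>0$. Tool $i$ has first-stage cost $a_i$ and costs $(2a_i,0)$ under the two scenarios. An extra tool 0 has first-stage cost $4A$ and second-stage costs $(0,2A)$. A solution which does not postpone tool 0 costs at least $4A$, while $\cost(S\cup\{0\})=3A+\lambda|a(S)-A|$ for $S\subseteq[n]$. So the optimum is $3A$ exactly when a partition exists.
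\end{proof}

Our inapproximability results start from \textsc{Label Cover}. An instance consists of a bipartite graph with sides $U$ and $V$, in which all nodes on the same side have the same positive degree, a label set $[R]$, and a map $\pi_{uv}:[R]\to[R]$ for each edge $uv$. A labeling $\sigma:U\cup V\to[R]$ \emph{satisfies} the edge $uv$ if $\pi_{uv}(\sigma(u))=\sigma(v)$. We use the following standard consequence of the PCP theorem and parallel repetition.

\begin{thm}[\cite{ALMSS,R98}; see \cite{F98} for regularity]\label{thmlc}
There is an integer $\kappa\geq1$ with the following property. For each fixed $s\in(0,1/2]$ there is $R\leq s^{-\kappa}$ such that, for the label set $[R]$, it is NP-hard to distinguish \emph{yes-instances}, in which some labeling satisfies all edges, from \emph{no-instances}, in which every labeling satisfies at most an $s$ fraction of the edges.
\end{thm}

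A \emph{random $h$-star} consists of a uniform node $v\in V$ and $h$ independent uniform neighbors $u_1,\dots,u_h$ of $v$. By regularity, each $u_k$ is uniform in $U$. We write $\pi_k=\pi_{u_kv}$. The next lemma is the usual list decoding argument (compare~\cite{F98}). Its proof is in Appendix~\ref{app}.

\begin{lem}\label{lemstar}
In a no-instance, assign to each $u\in U$ a possibly empty list $\Lambda_u\subseteq[R]$ of size at most $B$. For a random $h$-star, the sets $\pi_k(\Lambda_{u_k})$, $k\in[h]$, are pairwise disjoint with probability at least $1-h^2B^2s/2$.
\end{lem}

We will describe scenario sets by random experiments. Each experiment consists of a random $h$-star and a constant number of further choices from sets of constant size, where $h$ is also a constant. Hence all scenarios and their probabilities can be listed in polynomial time.

\section{Approximability under mild risk aversion}\label{secsmall}

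In this section we prove~(\ref{main}). We first need a covering problem in which the total expected cost of the tools is small. The following lemma is a version of Feige's set cover construction~\cite{F98}. It is essential here that $R$ is only polynomial in $h$, although the probability in (c) is controlled down to values exponentially small in $h$.

\begin{lem}\label{lemcover}
Fix an integer $h\geq2$ and take an instance from Theorem~\ref{thmlc} with $s=h^{-10}$. Let $N=|U|$. One can construct in polynomial time a set of $RN$ tools and a random cost vector $\pmb c$ such that:
\begin{itemize}
\item[(a)] $\E[c_i]=1/N$ for every tool $i$;
\item[(b)] for a yes-instance, some set $S$ of $N$ tools has $c(S)=1$ under all scenarios;
\item[(c)] for a no-instance, $\Pr[c(S)=0]\geq \ee^{-t-6}/h$ whenever $0<t\leq h$ and $|S|\leq tN$.
\end{itemize}
\end{lem}
\begin{proof}
The tools are the pairs $(u,a)\in U\times[R]$. Draw a random $h$-star and, independently, a uniform function $\phi:[R]\to[h]$. Set
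\[
c_{(u,a)}=\big|\{k\in[h]:u_k=u,\ \phi(\pi_k(a))=k\}\big| .
\]
Each $k$ is counted with probability $1/(Nh)$, which gives (a). If $\sigma$ satisfies all edges, take $S=\{(u,\sigma(u)):u\in U\}$. Then $c(S)=|\{k:\phi(\sigma(v))=k\}|=1$, which gives (b).

To prove (c), let $S_u=\{a:(u,a)\in S\}$ and $X=\sum_{k}|S_{u_k}|$. We have $\E[X]\leq ht$, so Markov's inequality yields
\[
\Pr[X\leq(h+1)t]\geq\frac1{h+1}\geq\frac1{2h}.
\]
Put $\Lambda_u=S_u$ if $|S_u|\leq2h^2$, and $\Lambda_u=\emptyset$ otherwise. The failure probability in Lemma~\ref{lemstar} is at most $2h^6s\leq1/(4h)$. If $X\leq(h+1)t$, then $\Lambda_{u_k}=S_{u_k}$ for all $k$. Hence, with probability at least $1/(4h)$, we have $X\leq(h+1)t$ and the sets $\pi_k(S_{u_k})$ are pairwise disjoint.

Fix such a star. We have $c(S)=0$ exactly when $\phi(b)\neq k$ for all $k$ and all $b\in\pi_k(S_{u_k})$. By disjointness, this forbids one value of $\phi$ at each of at most $X$ labels. The conditional probability of $c(S)=0$ is therefore at least
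\[
\left(1-\frac1h\right)^{(h+1)t}\geq\exp\left(-t-\frac{2t}{h-1}\right)\geq\ee^{-t-4}.
\]
Multiplying by $1/(4h)\geq\ee^{-2}/h$ gives (c).
\end{proof}

\begin{thm}\label{thmsmallhard}
For every sufficiently small fixed $\alpha>0$, \CRS\ is NP-hard to approximate within $1+\alpha-\alpha/L-O(\alpha\ln L/L^2)$, where the implied constant is absolute.
\end{thm}
\begin{proof}
Apply Lemma~\ref{lemcover} with $h=\lceil L\rceil$, and put
\[
q=\frac1{Rh^2},\qquad t=\lfloor L-\ln(h/q)-6\rfloor .
\]
Since $R\leq h^{10\kappa}$, we have $t=L-O(\ln L)$. Thus $2\leq t\leq h$ for small $\alpha$. The choice of $t$ gives
\begin{equation}\label{eqq}
q\,\ee^{-t-6}/h\geq\alpha .
\end{equation}
In particular $\alpha\leq q\leq1/4$.

Add a tool 0 to the $RN$ tools of the lemma. With probability $1-q$, tool 0 costs 1 in the second stage and the other tools cost 0. With probability $q$, tool 0 costs 0 and the other costs are drawn as in the lemma. The first-stage costs are
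\[
C_0=2\beta,\qquad C_i=\frac{\beta}{N}\left(q-\frac\alpha t\right)\geq0\quad\text{for }i\neq0 .
\]
By (a), $w_i=\alpha\beta/(tN)$ for $i\neq0$. Define
\[
G_0=G(\{0\})=\beta(1-q)+\beta R(q-\alpha/t),
\]
and note that $0<G_0\leq\beta(1+h^{-2})\leq C_0$. A solution which does not postpone tool 0 costs at least $G_0$. Any other solution has the form $S\cup\{0\}$ with $0\notin S$, and~(\ref{ident}) gives
\begin{equation}\label{eqred}
F_\gamma(S\cup\{0\})=G_0+\alpha\beta\frac{|S|}{tN}-\alpha\beta\gamma+D_\gamma(S\cup\{0\}).
\end{equation}

Consider a yes-instance and take $S$ from (b). The second-stage cost of $S\cup\{0\}$ is identically 1. Setting $\gamma=1$ in~(\ref{eqred}) shows that the optimum is at most $G_0-\alpha\beta(1-1/t)$.

Consider now a no-instance, any $S$ and any $\gamma\geq0$. If $|S|\leq tN$, then by (c) and~(\ref{eqq}) the second-stage cost is 0 with probability at least $\alpha$. Hence $D_\gamma\geq\alpha\beta\gamma$, and~(\ref{eqred}) is at least $G_0$. If $|S|>tN$, we use the fact that the second-stage cost is 1 with probability at least $1-q\geq\alpha$. Hence $D_\gamma\geq\alpha\beta(\gamma-1)$, and~(\ref{eqred}) is again at least $G_0$. So the optimum is at least $G_0$.

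The ratio between the two bounds is
\[
\frac{G_0}{G_0-\alpha\beta(1-1/t)}\geq1+\frac{\alpha(1-1/t)}{1+h^{-2}}
>1+\alpha\left(1-\frac1t-\frac1{h^2}\right).
\]
Finally, $1/t+1/h^2=1/L+O(\ln L/L^2)$.
\end{proof}

\begin{cor}\label{corapx}
There is an absolute constant $\delta>0$ such that, for every fixed $\alpha\in(0,1)$, \CRS\ is NP-hard to approximate within $1+\delta\alpha$.
\end{cor}
\begin{proof}
Theorem~\ref{thmsmallhard} gives the factor $1+\alpha/2$ for all $\alpha$ up to some rational $\alpha_0\in(0,1)$. For $\alpha>\alpha_0$, Lemma~\ref{lemmono} gives the factor $1+\alpha_0/2$. Take $\delta=\alpha_0/2$.
\end{proof}

We now show that the term $\alpha/L$ can really be gained. By~(\ref{ident}), for fixed $\gamma$ we must minimize $w(S)+D_\gamma(S)$, which is a covering problem with penalties. Algorithm~\ref{alg} treats it greedily for each $\gamma$ from a grid. Here $c_{\min}$ and $c_{\max}$ are the smallest positive and the largest second-stage cost. (If all these costs are zero, then $S=[n]$ is optimal.) The running time is polynomial in the input size and $1/\varepsilon$.

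\begin{algorithm}
$S_0\leftarrow\{i:w_i\leq0\}$ and $\mathcal S\leftarrow\{S_0\}$\;
$\Gamma\leftarrow\{0\}\cup\{c_{\min}(1+\varepsilon)^k:\ k=0,1,\dots,\lceil\log_{1+\varepsilon}(nc_{\max}/c_{\min})\rceil\}$\;
\ForEach{$\gamma\in\Gamma$}{
 \For{$k\leftarrow0$ \KwTo $n-|S_0|-1$}{
  choose $i\notin S_k$ maximizing $\big(D_\gamma(S_k)-D_\gamma(S_k\cup\{i\})\big)/w_i$\;
  $S_{k+1}\leftarrow S_k\cup\{i\}$ and add $S_{k+1}$ to $\mathcal S$\;
 }
}
\Return{a set $S\in\mathcal S$ with the smallest $\cost(S)$}
\caption{A greedy algorithm for \CRS}\label{alg}
\end{algorithm}

The next lemma is a form of the known guarantee for greedy maximization of a submodular function minus a linear cost, due to Jin et al.~\cite{J21}. A proof is given in Appendix~\ref{app}.

\begin{lem}\label{lemgreedy}
Let $\gamma\in\Gamma$, $S^*\supseteq S_0$ and $W=w(S^*\setminus S_0)$. If $0<W\leq\beta\gamma$, then one of the sets $S_k$ built for $\gamma$ satisfies $F_\gamma(S_k)\leq F_\gamma(S^*)+W\ln(\beta\gamma/W)$.
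\end{lem}

\begin{thm}\label{thmgreedy}
For $0<\alpha\leq1/\ee$ and $\varepsilon>0$, Algorithm~\ref{alg} has approximation ratio at most
\[
(1+\varepsilon)\left(1+\frac{\alpha}{1-\alpha}\left(1-\frac1{L+\ln L+3}\right)\right).
\]
\end{thm}
\begin{proof}
Write the optimal value as $\mathrm{OPT}=F_{\gamma'}(S')$, where $\gamma'$ is a value of $\Y^{S'}$. Some $\gamma\in\Gamma$ satisfies $\gamma'\leq\gamma\leq(1+\varepsilon)\gamma'$. Then $F_\gamma(S')\leq\mathrm{OPT}+\varepsilon\gamma'\leq(1+\varepsilon)\mathrm{OPT}$. Let $S^*=S'\cup S_0$. Adding the tools of $S_0$ increases neither $G$ nor $D_\gamma$, so
\begin{equation}\label{eqstar}
\gamma\leq F_\gamma(S^*)\leq(1+\varepsilon)\mathrm{OPT}.
\end{equation}
Put $W=w(S^*\setminus S_0)$ and $z=L+\ln L+3$. By~(\ref{eqstar}), it suffices to find a set in $\mathcal S$ of cost at most $F_\gamma(S^*)+\alpha\beta\gamma(1-1/z)$.

If $W=0$, then $S^*=S_0$ is such a set. If $W\geq\alpha\beta\gamma/z$, then~(\ref{ident}) gives
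\[
\cost(S_0)\leq F_0(S_0)=G(S^*)-W\leq F_\gamma(S^*)+\alpha\beta\gamma-W,
\]
so $S_0$ is again such a set. Suppose finally that $0<W<\alpha\beta\gamma/z$. The function $x\ln(\beta\gamma/x)$ increases on $(0,\beta\gamma/\ee]$. Moreover $L\geq1$ implies $z\leq5L<\ee^2L$, so $L+\ln z\leq z-1$. Therefore
\[
W\ln\frac{\beta\gamma}{W}\leq\frac{\alpha\beta\gamma}{z}(L+\ln z)\leq\alpha\beta\gamma\left(1-\frac1z\right),
\]
and Lemma~\ref{lemgreedy} provides the required set.
\end{proof}

Letting $\varepsilon\to0$ and using $\alpha/(1-\alpha)=\alpha+O(\alpha^2)$, we see that Theorems~\ref{thmsmallhard} and~\ref{thmgreedy} match.

\begin{cor}\label{cormain}
If $\mathrm{P}\neq\mathrm{NP}$, then $\tau(\alpha)=1+\alpha-\alpha/L+O(\alpha\ln L/L^2)$ as $\alpha\to0$.
\end{cor}

\section{Approximability under strong risk aversion}\label{seclarge}

For $\alpha$ close to 1, the difficulty is to spread the postponed tools evenly over the scenarios. The following lemma is a weighted relative of the hardness results of Guruswami and Lee~\cite{GL18} on hypergraphs with nearly balanced colorings. We prove it directly, because we need an explicit lower bound on the probability of a bad scenario. The \emph{density} of a set of tools is the fraction of all tools that it contains.

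\begin{lem}\label{lembalance}
Fix a prime $m$ and $j\in[m]$, and take an instance from Theorem~\ref{thmlc} with $s=m^{-14}$. Let $\eta=2^{-2m^{14\kappa+3}}/(4m)$. One can construct in polynomial time a set of tools and a random cost vector $\pmb c$ such that:
\begin{itemize}
\item[(a)] for a yes-instance, some set $S$ of density $j/m$ has $c(S)\leq(j+2)/m$ under all scenarios;
\item[(b)] for a no-instance, every set $S$ of density at least $2/m$ has $\Pr[c(S)=1]\geq\eta$.
\end{itemize}
\end{lem}
\begin{proof}
Let $d=14\kappa$ and $\Omega=\mathbb Z_m\times\mathbb Z_m^d$. As $R\leq m^d$, we can choose distinct vectors $b_1,\dots,b_R\in\mathbb Z_m^d$. For $\omega=(\omega_0,\omega')\in\Omega$ and $a\in[R]$, let $\omega(a)\in\{0,\dots,m-1\}$ be the residue of $\omega_0+\langle\omega',b_a\rangle$. For uniform $\omega$, the values $\omega(a)$ are uniform and pairwise independent. For nonempty $A\subseteq\Omega$ define
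\[
\Lambda(A)=\Big\{a\in[R]:\Pr_{\omega\in A}[\omega(a)<j]>\frac{j+1}{m}\Big\}.
\]
We claim that
\begin{equation}\label{eqlist}
|A|\geq|\Omega|/m\quad\Longrightarrow\quad|\Lambda(A)|\leq m^3 .
\end{equation}
Indeed, let $f(\omega)=\sum_{a\in\Lambda(A)}(\mathbf 1[\omega(a)<j]-j/m)$. Pairwise independence gives $\E[f^2]\leq|\Lambda(A)|$. On the other hand, $\E[f^2]\geq\Pr[A]\,(\E[f\mid A])^2\geq|\Lambda(A)|^2/m^3$.

The tools are the pairs $(u,\omega)\in U\times\Omega$, and we write $S_u=\{\omega:(u,\omega)\in S\}$. Let $h=2m^2$. Draw a random $h$-star and independent uniform subsets $A_1,\dots,A_h$ of $\Omega$. Put $I=\{k:A_k\neq\emptyset\}$. Call the outcome \emph{admissible} if $|I|\geq m$ and the sets $\pi_k(\Lambda(A_k))$, $k\in I$, are pairwise disjoint. For an admissible outcome, define $\pmb c$ by the additive formula
\begin{equation}\label{eqload}
c(S)=\frac1{|I|}\sum_{k\in I}\frac{|S_{u_k}\cap A_k|}{|A_k|}.
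\end{equation}
For any other outcome set $\pmb c=\pmb 0$.

Suppose that $\sigma$ satisfies all edges. The set $S=\{(u,\omega):\omega(\sigma(u))<j\}$ has density $j/m$. All labels $\sigma(u_k)$ project to $\sigma(v)$, so in an admissible outcome $\sigma(u_k)\in\Lambda(A_k)$ holds for at most one $k\in I$. The corresponding fraction in~(\ref{eqload}) is at most 1, and the others are at most $(j+1)/m$. As $|I|\geq m$, this proves (a).

For (b), call $u$ \emph{heavy} if $|S_u|\geq|\Omega|/m$. At least a $1/m$ fraction of $U$ is heavy. The number $H$ of indices $k$ with $u_k$ heavy thus satisfies $2m\leq\E[H]\leq m+h\Pr[H\geq m]$. Hence $\Pr[H\geq m]\geq1/(2m)$. Put $\Lambda_u=\Lambda(S_u)$ for heavy $u$, and $\Lambda_u=\emptyset$ otherwise. By~(\ref{eqlist}), the failure probability in Lemma~\ref{lemstar} is at most $2m^{10}s\leq1/(4m)$. So, with probability at least $1/(4m)$, we have $H\geq m$ and the projected lists are pairwise disjoint.

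Given such a star, with probability $2^{-h|\Omega|}$ we draw $A_k=S_{u_k}$ for all heavy $u_k$ and $A_k=\emptyset$ for the remaining $k$. This outcome is admissible and has $c(S)=1$. Since $h|\Omega|=2m^{14\kappa+3}$, we obtain (b).
\end{proof}

\begin{thm}\label{thmlargehard}
There is an absolute constant $\delta'>0$ such that, for every fixed $\alpha$ sufficiently close to 1, \CRS\ is NP-hard to approximate within $\ee/(\ee-1)-O((\ln\beta)^{-\delta'})$. Furthermore, \RRS\ is NP-hard to approximate within any constant smaller than $\ee/(\ee-1)$.
\end{thm}
\begin{proof}
Let $\delta'=1/(14\kappa+5)$ and let $m$ be the largest prime not exceeding $(\log_2\beta)^{\delta'}$. By Bertrand's postulate, $1/m=O((\ln\beta)^{-\delta'})$. Also $\beta\geq2^{m^{14\kappa+5}}\geq m/\eta$, that is, $1-\alpha\leq\eta/m$.

Put $j_0=\lceil m/\ee\rceil$, $g_j=m/j$ for $j_0\leq j\leq m$, and $g_{m+1}=0$. For each $j\in\{j_0,\dots,m\}$ apply Lemma~\ref{lembalance} to the same \textsc{Label Cover} instance, using a separate set of tools, called \emph{block $j$}. The tools of block $j$ have equal first-stage costs, which sum to $g_j-g_{j+1}$. To draw a scenario, choose a block $j$ uniformly, draw its costs as in the lemma, and multiply them by $g_j$. The tools of the other blocks cost 0.

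For a yes-instance, postpone the set from (a) in each block. The second-stage cost never exceeds $\max_jg_j(j+2)/m=1+2/j_0$. The saving in the first stage in block $j$ is $(g_j-g_{j+1})j/m$, which equals $1/(j+1)$ for $j<m$ and 1 for $j=m$. Under both criteria the total cost is therefore at most
\[
g_{j_0}-\sum_{j=j_0+1}^{m}\frac1j+\frac2{j_0}=\ee-1+O(1/m).
\]

For a no-instance, consider any solution $S$. Let $J$ be the first block in which $S$ has density at least $2/m$, and let $J=m+1$ if there is none. The blocks before $J$ contribute at least $(1-2/m)(g_{j_0}-g_J)$ to the first-stage cost. By (b), $\Pr[\Y^S\geq g_J]\geq\eta/m\geq1-\alpha$, which also holds trivially for $J=m+1$. Consequently
\[
\CVaR[\Y^S]\geq\min_\gamma\big(\gamma+[g_J-\gamma]^+\big)=g_J .
\]
Under both criteria the total cost is thus at least $(1-2/m)g_{j_0}=\ee-O(1/m)$.

The ratio of the two bounds is $\ee/(\ee-1)-O(1/m)$. For the robust problem, $m$ can be taken to be an arbitrarily large fixed prime.
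\end{proof}

To match this bound we use the linear relaxation from~\cite{GKZ}, written as
\begin{equation}\label{lp}
LB=\min\Big\{\sum_{i\in[n]}C_i(1-y_i)+\gamma+\beta\E[\pmb c\pmb y-\gamma]^+:\ \pmb y\in[0,1]^n,\ \gamma\geq0\Big\}.
\end{equation}
As in~\cite{HSW03,WS11}, we analyze a random rounding threshold. The dependence on $\alpha$ is obtained by moving the CVaR parameter $\gamma$ together with this threshold.

\begin{thm}\label{thmlp}
For every $\alpha\in(0,1)$, which may be a part of the input, a solution to \CRS\ of cost at most $LB/(1-\alpha^\beta)$ can be found in deterministic polynomial time.
\end{thm}
\begin{proof}
Let $(\pmb y,\gamma)$ be optimal in~(\ref{lp}). The algorithm returns the best of the at most $n+1$ different sets $S_\theta=\{i:y_i\geq\theta\}$, $\theta\in(0,1]$. For the analysis, draw $\theta$ uniformly from $[\alpha^\beta,1]$, so that its density is $\rho=1/(1-\alpha^\beta)$, and put $\gamma_\theta=\alpha\gamma/\theta$. Then
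\begin{equation}\label{eqfirst}
\Pr[i\notin S_\theta]\leq\rho(1-y_i),\qquad \E_\theta[\gamma_\theta]=\rho\,\alpha\beta\gamma L .
\end{equation}
Fix a scenario $\pmb c$ and let $\ell=\pmb c\pmb y$. We claim that
\begin{equation}\label{eqexcess}
\int_0^1[c(S_\theta)-\gamma_\theta]^+\,d\theta\leq\int_0^1[\ell-\alpha\gamma/x]^+\,dx
\leq[\ell-\gamma]^++\gamma(1-\alpha-\alpha L).
\end{equation}
If $\ell=0$, then both integrals vanish. Otherwise the numbers $\lambda_i=c_iy_i/\ell$ sum to 1, and $c(S_\theta)=\sum_{i:y_i>0}\lambda_i(\ell/y_i)\mathbf 1[\theta\leq y_i]$. By convexity, the first integral is at most
\[
\sum_{i:y_i>0}\lambda_i\int_0^{y_i}[\ell/y_i-\alpha\gamma/\theta]^+\,d\theta .
\]
The substitution $\theta=y_ix$ now gives the first inequality in~(\ref{eqexcess}). The second one follows from $[\ell-\alpha\gamma/x]^+\leq[\ell-\gamma]^++\gamma[1-\alpha/x]^+$ and $\int_\alpha^1(1-\alpha/x)\,dx=1-\alpha-\alpha L$.

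Combining~(\ref{eqfirst}) and~(\ref{eqexcess}), we get
\[
\E_\theta[F_{\gamma_\theta}(S_\theta)]\leq\rho\Big(\sum_iC_i(1-y_i)+\alpha\beta\gamma L
+\beta\E[\pmb c\pmb y-\gamma]^++\beta\gamma(1-\alpha-\alpha L)\Big)=\rho\,LB .
\]
Since $\cost(S_\theta)\leq F_{\gamma_\theta}(S_\theta)$, the proof is complete.
\end{proof}

We have $\alpha^\beta<\alpha$, and $\ln\alpha<\alpha-1$ gives $\alpha^\beta<1/\ee$. The new ratio is thus smaller than both $1/(1-\alpha)$ and $\ee/(\ee-1)$. For $K\geq2$ equally likely scenarios and $\alpha=1-1/K$, the CVaR is the maximum, so Theorem~\ref{thmlp} covers the robust problem too. Together with Theorem~\ref{thmlargehard}, this yields:

\begin{cor}\label{corlarge}
If $\mathrm{P}\neq\mathrm{NP}$, then $\tau(\alpha)\to\ee/(\ee-1)$ as $\alpha\to1$, and $\ee/(\ee-1)$ is the best constant approximation ratio for \RRS.
\end{cor}

The following examples show the limits of the relaxation itself.

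\begin{obs}\label{obsgap}
If $\alpha=1-1/m$ for an integer $m\geq2$, then the integrality gap of~(\ref{lp}) is exactly $1/(1-\alpha^\beta)$. As $\alpha\to0$, the gap is at least $1+\alpha-O(\alpha^{3/2})$.
\end{obs}
\begin{proof}
The first example imitates the classical ski rental problem. Take tools $0,\dots,m-1$ and $m$ equally likely scenarios, so that the CVaR is the maximum. Under scenario $j$, tool $j$ costs $\alpha^{-j}$ and the other tools cost 0. Let $C_0=1$ and $C_j=\alpha^{-j}-\alpha^{1-j}$ for $j\geq1$. The empty set costs $\alpha^{1-m}$, and a set with largest element $J$ costs at least $\alpha^{-J}+\sum_{j>J}C_j=\alpha^{1-m}$. The point $y_j=\alpha^j$, $\gamma=1$ has value $\alpha^{1-m}-(m-1)(1-\alpha)=\alpha^{1-m}-\alpha$. The ratio is $1/(1-\alpha^m)$, which matches Theorem~\ref{thmlp}.

For the second example, let $\alpha\leq1/2$ and $M=\lceil\alpha^{-1/2}\rceil$. Tools 0 and 1 have second-stage costs $(1,0)$ with probability $1-\alpha$ and $(0,M)$ with probability $\alpha$. Let $C_1=\alpha\beta(M-1)$ and $C_0=1+C_1$. Both $\{0\}$ and $\{0,1\}$ cost $1+C_1$, and the other solutions cost at least $C_0$. The point $\pmb y=(1,1/M)$, $\gamma=1$ has value $1+C_1-C_1/M$. The ratio is at least $1+\alpha\beta(1-1/M)/(1+C_1)\geq1+\alpha-O(\alpha^{3/2})$.
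\end{proof}

In particular, for small $\alpha$, the ratio~(\ref{main}) cannot be proved by comparison with $LB$.

\section{Consequences for selection and network problems}\label{secother}

The instances built above have a single feasible solution, since every tool must eventually be bought. We can therefore use the embeddings from~\cite{GKZ,GKZ19} and view the tools as items which must all be selected, as the edges of a path, or as the edges of a perfect matching.

\begin{cor}
Observation~\ref{obstwo}, Theorems~\ref{thmsmallhard} and~\ref{thmlargehard}, and Corollary~\ref{corapx} also hold for the two-stage \textsc{Selection}, \textsc{Shortest Path}, \textsc{Spanning Tree} and \textsc{Assignment} problems, restricted to instances with one feasible solution.
\end{cor}

On such instances the expected cost is minimized by comparing $C_i$ with $\E[c_i]$ for each $i$. Hence, unless $\mathrm{P}=\mathrm{NP}$, the factor $1/(1-\alpha)$ in~\cite[Theorem~1]{GKZ} cannot be replaced for small $\alpha$ by $1+\lambda\alpha$ with a constant $\lambda<1$. The same applies to the ratio $1/(1-\alpha)$ given in~\cite{GKZ} for shortest paths in series-parallel graphs.

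\section{Conclusions}\label{secconc}

We have determined the asymptotic approximability of two-stage representatives selection at both ends of the range of risk levels, assuming $\mathrm{P}\neq\mathrm{NP}$. In the ratio $\min\{2,1/(1-\alpha)\}$, the constant 2 can be lowered to $\ee/(\ee-1)$ and no further. As $\alpha\to0$, the term $1/(1-\alpha)$ can be lowered by $(1+o(1))\alpha/\ln(1/\alpha)$ and no more. Table~\ref{tab} compares these results with those of~\cite{GKZ}.

\begin{table}[ht]
\centering\small
\caption{Approximability of two-stage RS for unbounded $K$, where $L=\ln(1/\alpha)$.}\label{tab}
\begin{tabular}{l|lll}
Criterion & Ratio in~\cite{GKZ} & Approximable within & NP-hard within\\ \hline
CVaR, $\alpha\to0$ & $1/(1-\alpha)$ & $1+\alpha-(1-o(1))\alpha/L$ & $1+\alpha-(1+o(1))\alpha/L$\\
CVaR, $\alpha\in(0,1)$ & $\min\{2,1/(1-\alpha)\}$ & $1/(1-\alpha^{1/(1-\alpha)})$ & $1+\delta\alpha$\\
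CVaR, $\alpha\to1$ & $2$ & $\ee/(\ee-1)$ & $\ee/(\ee-1)-o(1)$\\
Maximum & $2$ & $\ee/(\ee-1)$, cf.~\cite{HSW03,LC18} & $\ee/(\ee-1)-\varepsilon$
\end{tabular}
\end{table}

Several questions remain open. The exact value of $\tau(\alpha)$ at intermediate levels is unknown. For instance, we know that $\tau(1/2)\leq4/3$ and that relaxation~(\ref{lp}) cannot give a better bound. The rate at which $\tau(\alpha)$ approaches $\ee/(\ee-1)$ is also undetermined. Finally, one can ask whether the second-order gain in~(\ref{main}) is available for shortest paths in series-parallel graphs.

\appendix
\section{Some proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lemstar}]
Let $p$ be the probability that $\pi_1(\Lambda_{u_1})$ and $\pi_2(\Lambda_{u_2})$ intersect. Build a random labeling as follows, making all choices independently. Label each $u\in U$ by a uniform element of $\Lambda_u$. For each $v\in V$, choose a uniform neighbor $u'$ and a uniform $a'\in\Lambda_{u'}$, and label $v$ by $\pi_{u'v}(a')$. Use an arbitrary label whenever the relevant list is empty.

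By regularity, a uniform edge $uv$ and the neighbor $u'$ chosen for $v$ form a random 2-star. If its projected lists intersect, the edge is satisfied with probability at least $1/B^2$. The expected fraction of satisfied edges is thus at least $p/B^2$, so $p\leq B^2s$. A union bound over the fewer than $h^2/2$ pairs of indices finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemgreedy}]
Write $D=D_\gamma$, $d_k=D(S_k)-D(S^*)$ and $W_k=w(S_k\setminus S_0)$. By~(\ref{ident}),
\begin{equation}\label{eqdiff}
F_\gamma(S_k)-F_\gamma(S^*)=W_k+d_k-W .
\end{equation}
If $A$ is disjoint from $S$, then $D(S)-D(S\cup A)=\beta\E\big[\min\{[\gamma-c(S)]^+,c(A)\}\big]$, which is subadditive in $A$. Hence, whenever $d_l>0$, the greedy rule gives
\[
d_l\leq D(S_l)-D(S_l\cup S^*)\leq\sum_{i\in S^*\setminus S_l}\big(D(S_l)-D(S_l\cup\{i\})\big)
\leq W\,\frac{d_l-d_{l+1}}{W_{l+1}-W_l}.
\]
Equivalently, $W_{l+1}-W_l\leq W(d_l-d_{l+1})/d_l$.

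Let $k$ be the first index with $d_k\leq W$. It exists, because the last set is $[n]$ and $D([n])\leq D(S^*)$. If $k=0$, then~(\ref{eqdiff}) is nonpositive and the lemma holds. Otherwise we use the inequality $1-x\leq\ln(1/x)$. For $l<k-1$ it gives $W_{l+1}-W_l\leq W\ln(d_l/d_{l+1})$. For the last step, where $d_k\leq W<d_{k-1}$, it gives
\[
W_k-W_{k-1}\leq W\frac{d_{k-1}-W}{d_{k-1}}+W\frac{W-d_k}{d_{k-1}}
\leq W\ln\frac{d_{k-1}}{W}+W-d_k .
\]
Adding these bounds, we obtain $W_k+d_k-W\leq W\ln(d_0/W)$. The lemma now follows from~(\ref{eqdiff}) and $d_0\leq\beta\gamma$.
\end{proof}

\end{document}
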